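# A Short Proof of the Score Decomposition by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a data manifold, the score of a diffusion model is a singular pull toward the nearest point plus a remainder. Wang (2025, Theorem 3.1) states an explicit bound on this remainder for isometrically embedded data. We bound it with one pointwise inequality and one Gaussian integral, by pairing each latent point with its mirror image. The outcome depends on the meaning of "isometric". For embeddings that preserve distances, which is the property used in Wang's proof, we obtain the stated inequality on its whole parameter range. For embeddings that only preserve lengths of curves, we show that the stated inequality is false. The same short argument then proves a corrected version, and examples show that both of our corrections are needed.

**Keywords:** diffusion model, score decomposition, Laplace method, reflection

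## 1 Introduction

Diffusion models (Ho et al. (2020); Song et al. (2021)) generate samples by following the score of a noised data distribution. If the data lie on a manifold and the noise has variance $s^2$, the leading part of the score at $\mathbf x$ is $\mathbf d/s^2$, where $\mathbf d$ is the vector from $\mathbf x$ to the nearest point of the manifold. The information about the data density is in the remainder.

Wang (2025) bounds this remainder explicitly, assuming only a Lipschitz Jacobian and a bounded density with bounded gradient. The proof passes through two intermediate scores, three regions of integration and seven lemmas, which include incomplete Gamma and Stirling estimates. None of this is needed. The remainder is the integral of a nearly odd function, and it is enough to measure how far that function is from being odd.

**Main contributions.**

1. We prove a reflection estimate for the remainder (Lemma 3.1), using only elementary calculus.

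2. We deduce Wang's inequality in full for distance-preserving embeddings (Theorem 3.1(a)). For curved, length-preserving embeddings we deduce it with two changes: the constant depends on how close distant parts of the manifold come to $\mathbf x$, and Wang's term $A^2/s$ becomes $L\|\mathbf d\|/s$ (Theorem 3.1(b)). We also give conditions under which $A^2/s$ can be kept (Theorem 3.1(c)).

3. We show that neither change can be omitted in general, even for smooth compact manifolds with uniform density (Proposition 4.1). Thus we do not prove the printed inequality for all length-preserving embeddings, because it is false for them.

**Related works.** Chen et al. (2023) decomposed the score for data on a linear subspace, and Zhang et al. (2026) gave a decomposition for curved manifolds. Lu et al. (2025) identified the singular term on submanifolds, and Liu et al. (2025) showed that the remainder is $O(1)$ at a fixed point. Kharitenko et al. (2025) and Alieva et al. (2026) compare the posterior mean with the nearest point by quantitative Laplace estimates. Li and Yao (2026), Huang et al. (2026) and Brosse and Dalalyan (2026) compute further terms of the expansion. These expansions say more than a bound does, but they use more smoothness. To our knowledge, Wang (2025) contains the only earlier argument for the explicit inequality studied here.

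We share two standard starting points with that paper: Tweedie's formula (Efron (2011)) and the Taylor bounds (A.1). The cancellation of odd terms is classical in Laplace's method (Tierney and Kadane (1986)); see Spokoiny (2022) for non-asymptotic bounds between a posterior mean and its mode. Pairing a point with its reflection is the idea behind antithetic variates (Hammersley and Morton (1956)) and skew-symmetric posterior approximations (Pozza et al. (2024)). Our contribution is to apply this pairing to the exact integrand of the score, so that no Gaussian approximation has to be built and controlled.

**Outline.** Section 2 fixes the setting, Section 3 states the results, Section 4 gives the counterexamples and Section 5 discusses limitations. The whole proof of the theorem is in Appendices A.1 and A.2. Appendix B verifies the counterexamples.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $B_r(\mathbf z)$ for an open ball, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. The letter $d$ is the intrinsic dimension, while boldface $\mathbf d$ is a vector.

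## 2 Set-up and assumptions

### 2.1 Forward SDE

Let $d\mathbf X_t=\sigma(t)\,d\mathbf W_t$ in $\mathbb R^D$, and put $s^2=\int_0^t\sigma^2(\tau)\,d\tau>0$. The density $p_t$ of $\mathbf X_t$ is the convolution of the law of $\mathbf X_0$ with $\mathcal N(0,s^2I_D)$.

### 2.2 Data manifold and distribution

**Assumption 2.1.** *We have $\mathbf X_0=\psi(\mathbf Z)$, where $S\subset\mathbb R^d$ is open, $d\ge2$, and $\psi:S\to\mathbb R^D$ is a $C^1$ embedding. The variable $\mathbf Z$ has a $C^1$ density $p_z$ on $S$, with $p_z\le p_{\max}$ and $\|\nabla p_z\|\le D_U$.*

Fix $\mathbf x\in\mathbb R^D$. Let $\mathbf z^*\in S$ minimize $\|\psi(\mathbf z)-\mathbf x\|$, and suppose that $p_z(\mathbf z^*)>0$. Set

$$
\mathbf d=\psi(\mathbf z^*)-\mathbf x,\qquad P=\frac{p_z(\mathbf z^*)}{p_{\max}},\qquad \mathbf R=\nabla\log p_t(\mathbf x)-\frac{\mathbf d}{s^2}.
$$

**Assumption 2.2.** *The ball $B_r(\mathbf z^*)$ lies in $S$, and on it the Jacobian satisfies $\|J_\psi(\mathbf z)-J_\psi(\mathbf z^*)\|\le L\|\mathbf z-\mathbf z^*\|$.*

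Apart from isometry, these are Wang's assumptions, with two points made explicit. First, we do not require $\psi(S)$ to be compact, since an embedded open subset of $\mathbb R^d$ never is. A compact manifold may be parametrized up to a null set. Second, the inclusion $B_r(\mathbf z^*)\subset S$ enters Wang's proof through Lemma 3.3 of that paper. Proposition 4.1(c) shows that it cannot be dropped.

We say that $\psi$ *preserves distances* if $\|\psi(\mathbf z)-\psi(\mathbf z')\|=\|\mathbf z-\mathbf z'\|$ on $S$. This forces $\psi$ to be affine. We say that $\psi$ *preserves lengths* if $J_\psi^\top J_\psi=I_d$, which allows the manifold to bend. Wang's proof uses the first property when it factors the Gaussian kernel, while the accompanying discussion of curvature suggests the second. We treat both. In the second case we need to quantify the fact that $\mathbf z^*$ is the minimizer.

**Assumption 2.3.** *For some $\lambda>0$ and all $\mathbf z\in S$,*

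$$
\|\psi(\mathbf z)-\mathbf x\|^2\ge\|\mathbf d\|^2+\lambda\|\mathbf z-\mathbf z^*\|^2 .
$$

This is automatic, with $\lambda=1$, when $\psi$ preserves distances. For curved embeddings of a bounded set $S$, it follows from uniqueness of the nearest point and the other hypotheses of the theorem (Remark A.2).

## 3 Score decomposition

Wang's conditions on the parameters are that, for some constants $A$ and $B$,

$$
\begin{gathered}
P\ge A\Big(B+\frac2{\sqrt\pi}\Big)d,\qquad L\|\mathbf d\|<A<\min\Big\{\frac12,\frac1{4(d-1)},\frac{Lr}4\Big\},\\
s<\min\bigg\{\frac r{4\sqrt{(d-1)/2}},\ B,\ \frac{p_z(\mathbf z^*)}{4\sqrt{2\pi}\,\big(p_z(\mathbf z^*)/r+D_U\big)}\bigg\}.
\end{gathered}\tag{3.1}
$$

For $K\ge0$ define

$$
\mathcal W(K)=\Big(1+\frac1{r^2}+\frac1{r^3}\Big)\Big(\frac1P+\frac1{P^2}\Big)\bigg[(s^2+A+1)\Big(\frac{Lr+1+\|J_\psi(\mathbf z^*)\|}{Pr}+\frac s{r^2}+\frac{D_U}{p_z(\mathbf z^*)}\Big)+s+K\bigg].
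$$

The conclusion of Wang (2025, Theorem 3.1) is then

$$
\|\mathbf R\|\le C(d)\,\mathcal W(A^2/s).\tag{3.2}
$$

**Theorem 3.1 (Score decomposition).** *Let Assumptions 2.1 and 2.2 and the conditions (3.1) hold.*

*(a) If $\psi$ preserves distances, then (3.2) holds with a constant depending only on $d$.*

*(b) If $\psi$ preserves lengths and Assumption 2.3 holds, then $\|\mathbf R\|\le C(d,\lambda)\,\mathcal W(L\|\mathbf d\|/s)$.*

*(c) In the setting of (b), inequality (3.2) itself holds, with a constant $C(d,\lambda)$, under any one of the following conditions:*

- $\|\mathbf d\|\le s$;
- $L\|\mathbf d\|\le A^2$;
- *$\psi$ is $C^3$ on $B_r(\mathbf z^*)$, with $\|D^3\psi\|\le6(L+1/r)^2$ there.*

All three parts come from the next lemma, each by a choice of $K$. The proofs are in Appendix A.

**Lemma 3.1 (Reflection estimate).** *Let Assumptions 2.1–2.3 hold, with $\|J_\psi\|\le1$ on $B_r(\mathbf z^*)$. Suppose that*

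$$
L\|\mathbf d\|\le1,\qquad 2\|\mathbf d\|\le r,\qquad s\le r,\qquad 2sD_U\le p_z(\mathbf z^*).\tag{3.3}
$$

*Let $K\ge0$ satisfy*

$$
\big|\mathbf d^\top\big(\psi(\mathbf z^*+\mathbf h)-\psi(\mathbf z^*-\mathbf h)\big)\big|\le K\|\mathbf h\|^2(s+\|\mathbf h\|)\qquad\text{for }\|\mathbf h\|<r.\tag{3.4}
$$

*Then*

$$
\|\mathbf R\|\le C(d,\lambda)\,\frac{\Lambda}{P},\qquad\text{where }\ \Lambda=L+\frac{D_U}{p_{\max}}+\frac1r+K .
$$

Each term of $\Lambda$ measures one failure of symmetry about $\mathbf z^*$: the manifold bends, the density varies, the local information ends at radius $r$, and the bending may differ on opposite sides. The lemma does not require $\psi$ to be an isometry in either sense.

Condition (3.4) is no restriction, because $K=L\|\mathbf d\|/s$ always satisfies it. With one more derivative, $K$ can be chosen independently of $s$. This gives an explicit form, for a single parametrization, of the $O(1)$ remainder of Liu et al. (2025).

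**Corollary 3.1 (Bounded remainder).** *In the setting of Lemma 3.1, suppose that $\psi$ is $C^3$ on $B_r(\mathbf z^*)$ with $\|D^3\psi\|\le L_2$. Then*

$$
\|\mathbf R\|\le\frac{C(d,\lambda)}P\Big(L+\frac{D_U}{p_{\max}}+\frac1r+\frac{L_2\|\mathbf d\|}3\Big).
$$

## 4 Counterexamples

The following examples show that the qualifications above are needed. They play no part in the proof of Theorem 3.1.

**Proposition 4.1.** *Fix $d\ge2$. Each example below has a smooth length-preserving $\psi$, a uniform density, $r=P=B=1$ and $D_U=0$, and satisfies Assumption 2.1 and (3.1). In (a) and (b), Assumption 2.2 also holds, and $\psi$ parametrizes a smooth compact manifold without boundary up to a null set.*

*(a) For every small $a>0$ and every $s<s_0(a)$, there is an example satisfying Assumption 2.3 with $\lambda=1/18$, in which $L=1$, $\|\mathbf d\|=a$, $A=2a$ and $\|\mathbf R\|>a/(3s)$.*

*(b) For every small $s$, there is an example with $\mathbf d=0$, $A=s$ and $\|\mathbf R\|>1/(3s)$, in which $L$ does not depend on $s$.*

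*(c) If the inclusion $B_r(\mathbf z^*)\subset S$ is dropped, the behavior in (b) occurs even for a linear $\psi$.*

In (a), we have $s\,\mathcal W(A^2/s)\to24a^2$ as $s\to0$. Inequality (3.2) would therefore give $a/3\le24\,C(d)\,a^2$, which fails for small $a$. The same example shows that the term $L\|\mathbf d\|/s$ of Theorem 3.1(b) has the right order. In (b) and (c), even $\mathcal W(A/s)$ stays bounded as $s\to0$. In particular, the constant in Theorem 3.1(b) cannot depend on $d$ alone. These conclusions are unchanged if $D_U$ is required to be positive, since one may take $D_U=1$.

Examples (a) and (b) correspond to two steps in Wang (2025, Appendix A.1). In the "local case" there, the bound on $|e^{\theta^\top\mathbf u}-1|$ omits the factor $s^{-2}$ contained in $\theta=-\mathbf d/s^2$. Restoring this factor produces the term $L\|\mathbf d\|/s$. Earlier, $\|\psi(\mathbf z)-\psi(\mathbf z^*)\|$ is replaced by $\|\mathbf z-\mathbf z^*\|$, which rules out a second sheet near $\mathbf x$. Both steps are valid when $\psi$ preserves distances.

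## 5 Discussion

Wang's qualitative conclusion survives the correction. Along the forward process we have $\mathbf x=\mathbf X_0+s\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian. The new term then satisfies $L\|\mathbf d\|/s\le L\|\boldsymbol\xi\|$, so it does not blow up as $s\to0$.

Our argument bounds the remainder without identifying its limit, and we have not optimized the dependence on $d$. We do not treat Wang's extensions to several charts or to perturbed data.

## A Proofs in Section 3

Translate so that $\mathbf z^*=0$ and $\psi(0)=0$. Then $\mathbf x=-\mathbf d$. Put $J=J_\psi(0)$, $q=p_z/p_{\max}\le1$ and $G=D_U/p_{\max}$. Since $0$ is an interior minimizer, $J^\top\mathbf d=0$. Integrating the Jacobian along the segment $[0,\mathbf z]$ therefore gives, for $\|\mathbf z\|<r$,

$$
\|\psi(\mathbf z)\|\le\|\mathbf z\|,\qquad\|\psi(\mathbf z)-J\mathbf z\|\le\tfrac L2\|\mathbf z\|^2,\qquad|\mathbf d^\top\psi(\mathbf z)|\le\tfrac L2\|\mathbf d\|\|\mathbf z\|^2.\tag{A.1}
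$$

### A.1 Proof of Lemma 3.1

On $S$ define

$$
V=\tfrac12\|\psi+\mathbf d\|^2-\tfrac12\|\mathbf d\|^2=\tfrac12\|\psi\|^2+\mathbf d^\top\psi,\qquad w=e^{-V/s^2},\qquad F=\psi\,q\,w,
$$

and set $F=0$ outside $S$. Assumption 2.3 gives $V\ge0$ and $w\le\sqrt w\le g$, where $g(\mathbf z)=e^{-\lambda\|\mathbf z\|^2/(4s^2)}$. A subscript $\pm$ will mean evaluation at $\pm\mathbf z$.

Differentiating the Gaussian convolution under the integral sign gives $\nabla\log p_t(\mathbf x)=s^{-2}\int_S(\psi+\mathbf d)qw\big/\int_Sqw$. Hence

$$
\mathbf R=\frac{\int_{\mathbb R^d}F}{s^2\int_Sqw}=\frac{\int_{\mathbb R^d}(F_++F_-)}{2s^2\int_Sqw}.\tag{A.2}
$$

Write $u=\|\mathbf z\|/s$. We claim that

$$
\|F_++F_-\|\le4\Lambda\,(1+u^2)\,\|\mathbf z\|^2g\qquad\text{for every }\mathbf z\in\mathbb R^d.\tag{A.3}
$$

For $\|\mathbf z\|<r$, use the identity

$$
F_++F_-=(\psi_++\psi_-)\,q_+w_+-\psi_-(q_+-q_-)\,w_+-\psi_-q_-(w_+-w_-).
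$$

By (A.1), $\|\psi_\pm\|\le\|\mathbf z\|$ and $\|\psi_++\psi_-\|\le L\|\mathbf z\|^2$. By the mean value theorem, $|q_+-q_-|\le2G\|\mathbf z\|$ and $|w_+-w_-|\le g\,|V_+-V_-|/s^2$. By (3.4),

$$
|V_+-V_-|=\big|\tfrac12(\psi_++\psi_-)^\top(\psi_+-\psi_-)+\mathbf d^\top(\psi_+-\psi_-)\big|\le L\|\mathbf z\|^3+K\|\mathbf z\|^2(s+\|\mathbf z\|).
$$

Thus $\|F_++F_-\|\le\big[L+2G+Lu^2+K(u+u^2)\big]\|\mathbf z\|^2g$, which implies (A.3).

For $\|\mathbf z\|\ge r$, no cancellation is needed. On $S$ we have $\|\psi\|\le\sqrt{2V}+2\|\mathbf d\|$. Also $\sqrt{2Vw}\le s$, because $2ye^{-y}\le1$. So (3.3) gives $\|F_\pm\|\le(s+2\|\mathbf d\|)\,g\le2rg\le2\|\mathbf z\|^2g/r$, and (A.3) follows.

Finally, on $B_s(0)$ we have $q\ge P-Gs\ge P/2$ and $V\le s^2$, by (3.3) and (A.1). Hence $\int_Sqw\ge P\omega_ds^d/(2e)$. Insert this bound and (A.3) into (A.2), and substitute $\mathbf z=s\mathbf v$. The powers of $s$ cancel, leaving

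$$
\|\mathbf R\|\le\frac\Lambda P\cdot\frac{4e}{\omega_d}\int_{\mathbb R^d}(1+\|\mathbf v\|^2)\,\|\mathbf v\|^2e^{-\lambda\|\mathbf v\|^2/4}\,d\mathbf v=C(d,\lambda)\,\frac\Lambda P.\qquad\square
$$

### A.2 Proofs of Corollary 3.1 and Theorem 3.1

*Proof of Corollary 3.1.* The quadratic Taylor terms cancel in $\psi_+-\psi_-$, so $\|\psi_+-\psi_--2J\mathbf z\|\le L_2\|\mathbf z\|^3/3$. Since $J^\top\mathbf d=0$, condition (3.4) holds with $K=L_2\|\mathbf d\|/3$. $\square$

*Proof of Theorem 3.1.* Both kinds of isometry have $\|J_\psi\|=1$. Since $d\ge2$, the conditions (3.1) give $L\|\mathbf d\|<1/4$, $\|\mathbf d\|<r/4$ and the rest of (3.3). Since $P\le1$, we have $\Lambda/P\le\mathcal W(K)$. It remains to choose $K$ in Lemma 3.1.

(a) Polarization gives $\psi(\mathbf z)^\top\psi(\mathbf z')=\mathbf z^\top\mathbf z'$. Differentiating yields $J^\top\psi(\mathbf z)=\mathbf z$ and $J^\top J=I_d$, and so $\|\psi(\mathbf z)-J\mathbf z\|^2=0$. Hence $\mathbf d^\top\psi\equiv0$, and we may take $\lambda=1$ and $K=0$.

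(b) By the last inequality of (A.1), we may take $K=L\|\mathbf d\|/s$.

(c) Under the first two conditions, the value of $K$ from (b) is at most $L$ or $A^2/s$, respectively. Under the third, the proof of Corollary 3.1 allows $K=2(L+1/r)^2\|\mathbf d\|\le L+1/r$. In each case $\Lambda/P\le2\mathcal W(A^2/s)$. $\square$

**Remark A.1.** If only part (a) is wanted, even the lemma can be skipped. We have $\psi(\mathbf z)=J\mathbf z$ as above. Extend $q$ by zero. Then $|q(\mathbf z)-P|\le(G+1/r)\|\mathbf z\|$ on $\mathbb R^d$, by the mean value theorem inside $B_r(0)$ and because $|q-P|\le1$ outside. For $\boldsymbol\xi\sim\mathcal N(0,I_d)$, the first equality of (A.2) and $\mathbb E\boldsymbol\xi=0$ give

$$
\|\mathbf R\|=\frac{\big\|\mathbb E\big[\boldsymbol\xi\,(q(s\boldsymbol\xi)-P)\big]\big\|}{s\,\mathbb E\,q(s\boldsymbol\xi)}\le\frac{2d}{\Pr(\|\boldsymbol\xi\|<1)}\cdot\frac{G+1/r}P,
$$

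where we used $q\ge P/2$ on $B_s(0)$. This is stronger than (3.2).

**Remark A.2.** Suppose that $\psi$ preserves lengths and that Assumptions 2.1 and 2.2 and (3.1) hold. Suppose also that $S$ is bounded and that $\psi(0)$ is the only point of $\overline{\psi(S)}$ nearest to $\mathbf x$. Then Assumption 2.3 holds for some $\lambda$. Indeed, (A.1) gives $2V\ge(\frac9{16}-\frac14)\|\mathbf z\|^2$ for $\|\mathbf z\|<\min\{r,1/(2L)\}$. On the rest of $S$, the embedding $\psi$ stays away from $\psi(0)$, so $V$ has a positive lower bound there, while $\|\mathbf z\|$ is bounded.

## B Proofs in Section 4

*Proof of Proposition 4.1.* Parts (a) and (b) share one construction. Let $\gamma$ be a simple closed plane curve of length $2\ell$, parametrized by arc length, with $\gamma(0)=0$ and curvature at most $L$ in absolute value, where $L\ge1$. Let $\mathbf y\in\mathbb R^2$ have $\gamma(0)$ as its unique nearest point. Put the uniform density on $S=(-\ell,\ell)\times(-\pi,\pi)^{d-1}$, and set

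$$
\psi(u,v_2,\dots,v_d)=(\gamma(u),\cos v_2,\sin v_2,\dots,\cos v_d,\sin v_d),\qquad\mathbf x=(\mathbf y,1,0,\dots,1,0).
$$

Then $\psi$ preserves lengths, has an $L$-Lipschitz Jacobian, and parametrizes a torus in $\mathbb R^{2d}$ up to a null set. Also $\mathbf z^*=0$. With the stated parameters, (3.1) holds once $A$ and $s$ are small. The data law is a product, so the first two coordinates of $\mathbf R$ are

$$
(R_1,R_2)=\frac{\int_{-\ell}^{\ell}\gamma\,e^{-U/s^2}du}{s^2\int_{-\ell}^{\ell}e^{-U/s^2}du},\qquad U=\tfrac12\|\gamma\|^2-\mathbf y^\top\gamma.\tag{B.1}
$$

**(a) A rapid change of curvature.** Take $\ell=\pi+1$, $\mathbf y=(0,a)$ with $a\le1/18$, and $\gamma(u)=\int_0^u(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is a Lipschitz function with

$$
\vartheta(0)=0,\qquad0\le\vartheta'\le1,\qquad\vartheta(u+\ell)=\vartheta(u)+\pi.\tag{B.2}
$$

The curve closes up because $\gamma'(u+\ell)=-\gamma'(u)$.

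Consider an arc of length $m\le\ell$. Along it, $\vartheta$ ranges over an interval of length $\alpha\le\pi$, with midpoint $\bar\vartheta$. Projecting the chord on the direction of angle $\bar\vartheta$ shows that its length is at least

$$
\int\cos(\vartheta-\bar\vartheta)\,du\ \ge\ \max\{m\cos(\alpha/2),\,2\sin(\alpha/2)\}\ \ge\ m/3 .
$$

The bound $2\sin(\alpha/2)$ uses $\vartheta'\le1$, and the last step uses $\ell<3\sqrt2$. So the curve is simple. Since also $|\gamma_2(u)|\le u^2/2$, we get $2U\ge(\frac19-a)u^2\ge u^2/18$ for $|u|\le\ell$. On each circle factor, the chord from angle $0$ to angle $v$ has length at least $2|v|/\pi$. Hence Assumption 2.3 holds with $\lambda=1/18$.

First take a stadium curve, with $\vartheta=0$ on $[-1,0]$ and $\vartheta(u)=u$ on $[0,\pi]$. Then $U=u^2/2$ on $[-1,0]$ and $U=(1-a)(1-\cos u)$ on $[0,\pi]$. Substitute $u=sv$ in (B.1). Dominated convergence, with majorant $(1+|v|)e^{-v^2/36}$, gives

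$$
\lim_{s\to0}sR_1=\frac{\int_{-\infty}^0ve^{-v^2/2}dv+\int_0^\infty ve^{-(1-a)v^2/2}dv}{\int_{-\infty}^0e^{-v^2/2}dv+\int_0^\infty e^{-(1-a)v^2/2}dv}=\sqrt{\frac2\pi}\Big(\frac1{\sqrt{1-a}}-1\Big)\ge\frac a{\sqrt{2\pi}}>\frac a3 .
$$

Thus $R_1>a/(3s)$ for all small $s$.

To obtain a smooth example, fix such an $s$, mollify $\vartheta$, and subtract the value at $0$. This preserves (B.2). As the mollification scale tends to zero, the resulting curves converge uniformly to the stadium. By (B.1), the strict inequality persists for a small enough scale.

**(b) Two nearby sheets.** Fix a smooth simple W-shaped arc in the closed lower half-plane that ends in vertical segments at $(\pm3,0)$ and otherwise meets the horizontal axis exactly in $[-1,1]\times\{0\}$. Let $\gamma$ trace this arc, its mirror image in the horizontal line at height $s/2$, and the two segments $\{\pm3\}\times[0,s]$. This is a smooth simple closed curve whose length and curvature are bounded uniformly for $s\le1$.

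Take $\mathbf y=0$. In the denominator integral of (B.1), the segments $[-1,1]\times\{0\}$ and $[-1,1]\times\{s\}$ have weights of order $s$, in the exact ratio $1:e^{-1/2}$. The rest of the curve stays a fixed distance from the origin, so it contributes $O(e^{-c/s^2})$ to both integrals, for some $c>0$. Therefore $sR_2\to1/(1+\sqrt e)>1/3$.

**(c) A nearby boundary.** Let $S=(0,1)^d$, let $\psi$ be the coordinate inclusion, and take $L=1$ and $\mathbf x=\psi(s,\frac12,\dots,\frac12)$. The density $p_t$ depends on its first coordinate through the factor $\Phi(x_1/s)-\Phi((x_1-1)/s)$, where $\Phi$ is the standard normal distribution function. Replace the first coordinate $s$ of $\mathbf x$ by $s/2$. Then $\mathbf d=0$ and

$$
sR_1\to\frac{\Phi'(1/2)}{\Phi(1/2)}>\Phi'(1/2)>\frac13.\qquad\square
$$
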